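\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\ef}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\LS}{LS}
\DeclareMathOperator{\Tal}{Tal}

\title{The Influence of Trembling Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theorem of Kahn, Kalai and Linial (KKL) provides a player with influence
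$\Omega(\log n/n)$ in every balanced Boolean function of $n$ independent bits.
Gradwohl, Reingold, Yadin and Yehudayoff showed that pairwise independence is
not enough, and asked for the most general setting in which the theorem is true.
We study this question for players who tremble, meaning that each bit is flipped
independently with a small probability. We prove that every distribution on
$\zo^n$ with bounded log-Sobolev constant satisfies the KKL theorem after
trembles of rate $O(\log\log n/\log n)$, and that this rate is optimal up to a
constant factor. For Talagrand's real-valued form of the theorem we obtain a
characterization: a family of distributions satisfies it at every fixed positive
rate if and only if it satisfies a log-Sobolev inequality at every fixed positive
rate.

We then derive results in which nobody trembles. Under every distribution on
$\zo^n$ with bounded log-Sobolev constant, every Boolean function has a coalition
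of $O(n\log\log n/\log n)$ players that can force one of its two values with
probability $0.99$. A coalition of $n/(\log n)^{\Omega(1)}$ players suffices
whenever the covariance matrix has bounded norm under all external fields, as it
does for a random basis of any matroid.
\end{abstract}

\section{Introduction}
Suppose that $n$ players choose between two candidates, and that we would like
the voting scheme to give as little power as possible to any individual or small
group. When the votes are independent fair bits, there is a limit to what can be
achieved. By the theorem of Kahn, Kalai and Linial \cite{KKL88} (henceforth KKL),
every balanced scheme has a player who is decisive with probability
$\Omega(\log n/n)$. The logarithm is the heart of the matter, because it is what
allows a coalition of $o(n)$ players to control the election.

Votes are seldom independent, and dependence can remove this power altogether.
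Gradwohl, Reingold, Yadin and Yehudayoff \cite{GRYY08} considered two measures of
a player's impact: his \emph{effect}, which compares the expected outcomes
conditioned on his two votes, and his \emph{influence}, which is the probability
that changing his vote changes the outcome. They proved that under pairwise
independence few players have large effect, but that all effects and all
influences of a balanced function may vanish. They posed the problem of finding
the most general scenario in which the KKL theorem holds.

The standard proofs use two properties of the distribution. The first is a
log-Sobolev inequality, which rules out bottlenecks and is known for many
dependent distributions. The second is that the random walk associated with the
distribution commutes, at least approximately, with the operation of changing one
vote. The second property comes from special structure, such as symmetry or a
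sparse graph of interactions. We show that no such structure is needed if the
players' hands tremble, so that each vote is recorded incorrectly with a small
probability. Moreover, a small coalition can imitate trembles, and so the results
have consequences for players who make no mistakes.

\paragraph{Previous Work}
The study of influences and coalitions began with Ben-Or and Linial \cite{BL89}.
The KKL theorem was extended to general product spaces in \cite{BKKKL92}, and
Talagrand \cite{T94} strengthened it to an inequality for real-valued functions.
Beyond product spaces, O'Donnell and Wimmer \cite{OW13a} treated Schreier graphs
whose generators are closed under conjugation, and showed that this condition
cannot be dropped \cite{OW13b}. Cordero-Erausquin and Ledoux \cite{CL12} gave a
general proof from hypercontractivity and a commutation hypothesis. Graham and
Grimmett \cite{GG06} proved a version for effect under monotonic measures. For
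KKL-type structure theorems on high-dimensional expanders, see Hopkins
\cite{H26}.

The work closest to ours is that of Koehler, Lifshitz, Minzer and Mossel
\cite{KLMM23}. They proved the KKL and Talagrand inequalities, and found
controlling coalitions of size $O(n/\log n)$ for monotone functions, under three
assumptions: a log-Sobolev inequality, a bound on the ratio between the
probabilities of neighboring points, and the Markov property on a graph of bounded
degree.

For independent bits with arbitrary biases, Filmus, Hambardzumyan, Hatami, Hatami
and Zuckerman \cite{FHHHZ19} showed that $O(n\log\log n/\log n)$ players can force
one of the two outcomes. Chattopadhyay and Gurumukhani \cite{CG26} recently
obtained coalitions of size $o(n)$ for independent signals over any alphabet, and
Friedgut's note \cite{F26} gives a simpler proof with the bound $O(n/\log n)$.
Ajtai and Linial \cite{AL93} showed that $\Omega(n/\log^2 n)$ players may be
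needed even for fair bits.

\paragraph{Our Results}
All our results concern binary votes. First, we show that if the log-Sobolev
constant of the distribution is bounded, then the KKL theorem holds after trembles
of rate $O(\log\log n/\log n)$. The other two assumptions of \cite{KLMM23} are
not used.

Second, we show that this rate is the right one. There is a distribution with
bounded log-Sobolev constant for which the theorem fails at all rates up to a
small constant times $\log\log n/\log n$, including rate zero. It satisfies the
first two assumptions of \cite{KLMM23}, so the third cannot simply be omitted from
their theorem.

Third, we show that at fixed positive rates the log-Sobolev inequality is both
necessary and sufficient for Talagrand's inequality. This answers the question of
\cite{GRYY08} for trembling players and for Talagrand's form of the theorem. We do
not characterize the distributions that satisfy KKL without trembles.

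Finally, we prove two theorems on coalitions, neither of which involves trembles.
Under a bounded log-Sobolev constant, $O(n\log\log n/\log n)$ players can force
one of the two values of any Boolean function with high probability. And if the
upper bound on effects that comes with pairwise independence remains true, up to a
constant, after any noisy poll of the players, then $n/(\log n)^{\Omega(1)}$
players can do so. The last theorem connects the two themes of \cite{GRYY08}: a
robust upper bound on the effects of individuals implies that a small coalition is
in control.

\paragraph{Organization}
Section~\ref{sec:def} gives the definitions and the formal statements.
Section~\ref{sec:kkl} proves the positive and negative results on influence, and
Section~\ref{sec:coalitions} proves the results on coalitions.

\section{Definitions and Main Results}
\label{sec:def}

\subsection{Definitions}
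Let $\mu$ be a distribution on $\zo^n$ and let $X\sim\mu$. Functions are defined on
the whole cube, even when $\mu$ does not have full support. Logarithms are
natural, and $n\geq3$. For $g:\zo^n\to\R$, write
$$\partial_i g(x)=g(x\oplus e_i)-g(x),\qquad
\D_\mu(g)=\sum_{i}\E_\mu[(\partial_i g)^2].$$

\begin{definition}[Influence and effect]
The influence of player $i$ on $f:\zo^n\to\zo$ is
$$I_i(f,\mu)=\Pr[f(X)\neq f(X\oplus e_i)].$$
His effect on $g:\zo^n\to\R$ is
$\ef_i(g,\mu)=\big|\E[g|X_i=1]-\E[g|X_i=0]\big|$, or $0$ if $X_i$ is constant.
\end{definition}

\begin{definition}[Trembles]
For $0\leq\eta\leq1/2$, let $\mu_\eta$ be the distribution of $X\oplus Z$, where the
bits of $Z$ are independent of each other and of $X$, and $\Pr[Z_i=1]=\eta$.
\end{definition}

For $G\geq0$, let $\Ent[G]=\E[G\log G]-\E[G]\log\E[G]$.

\begin{definition}[Log-Sobolev constant]
$\LS(\mu)$ is the least $a\in[0,\infty]$ such that
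$\Ent_\mu[g^2]\leq a\,\D_\mu(g)$ for all $g:\zo^n\to\R$.
\end{definition}

\begin{definition}[Talagrand constant]
For $g:\zo^n\to\R$ let
$\ell_i(g)=\log\big(\norm{\partial_i g}_2/\norm{\partial_i g}_1\big)\geq0$, with
norms taken under $\mu$. Then $\Tal(\mu)$ is the least $B\in[0,\infty]$ such that
for all $g$,
$$\Var_\mu[g]\leq B\sum_i\frac{\norm{\partial_i g}_2^2}{1+\ell_i(g)}.$$
Terms with $\norm{\partial_i g}_2=0$ are omitted, here and below.
\end{definition}

For Boolean $f$ we have $\norm{\partial_i f}_2^2=I_i$ and
$\ell_i(f)=\frac12\log(1/I_i)$, so a bound on $\Tal(\mu)$ implies the KKL theorem
for $\mu$.

\subsection{Main Results}
The main theorem states that a vanishing rate of trembles turns a log-Sobolev
inequality into a KKL theorem.

\begin{theorem}
\label{thm:main}
Let $\mu$ be a distribution on $\zo^n$, let $A=\LS(\mu)+4$, and suppose that
$$\frac{8A\log\log n}{\log n}\leq\eta\leq\frac14.$$
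Then for every $f:\zo^n\to\zo$ there is a player $i$ with
$$I_i(f,\mu_\eta)\geq\frac{\Var_{\mu_\eta}[f]}{13A}\cdot\frac{\log n}{n}.$$
\end{theorem}

The lower bound on $\eta$ cannot be improved by more than a constant factor, even
for distributions with a good deal of independence.

\begin{theorem}
\label{thm:negative}
Fix $0<\delta<1$. For infinitely many $n$ there are a distribution $\mu$ on
$\zo^n$ and a function $f:\zo^n\to\zo$ with the following properties.
\begin{itemize}
\item $\LS(\mu)\leq20$, and $\mu(x)\leq3\mu(x\oplus e_i)$ for all $x$ and $i$.
\item $\mu$ is $\lfloor\log n\rfloor$-wise independent, with marginals $1/2$.
\item For every $0\leq\eta\leq\frac{\delta}{200}\cdot\frac{\log\log n}{\log n}$, we
have $\Var_{\mu_\eta}[f]\geq1/5$ and $\max_i I_i(f,\mu_\eta)\leq(\log n)^\delta/n$.
\end{itemize}
\end{theorem}

At fixed positive rates, the log-Sobolev inequality is exactly what Talagrand's
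inequality requires.

\begin{theorem}
\label{thm:equivalence}
For every distribution $\mu$ on $\zo^n$ and every $0<\eta\leq1/4$,
$$\Tal(\mu_\eta)\leq\frac{3(\LS(\mu)+4)^2}{\eta}
\qquad\text{and}\qquad
\LS(\mu_\eta)\leq200\log(1/\eta)\cdot\Tal(\mu_\eta).$$
Hence, for any family $\mathcal{M}$ of distributions on cubes of arbitrary
dimensions, the following are equivalent:
\begin{itemize}
\item $\sup_{\mu\in\mathcal{M}}\Tal(\mu_\eta)<\infty$ for every $0<\eta\leq1/4$.
\item $\sup_{\mu\in\mathcal{M}}\LS(\mu_\eta)<\infty$ for every $0<\eta\leq1/4$.
\end{itemize}
\end{theorem}

\subsection{Coalitions}
In the next two theorems the votes are drawn from $\mu$ itself. A coalition is
chosen in advance, and its members vote after seeing the other votes.

\begin{definition}[Controlling coalition]
A set $S\subseteq[n]$ \emph{can force} $b\in\zo$ at $x$ if $f(y)=b$ for some $y$
that agrees with $x$ outside $S$. The set $S$ \emph{$\eps$-controls} $f$ under $\mu$
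if there is a fixed $b$ such that $S$ can force $b$ at $X\sim\mu$ with probability
at least $1-\eps$.
\end{definition}

One cannot ask for both values of $b$ in this generality. If the bits are
independent and equal $1$ with probability $1/n$, then $o(n)$ players can force
their OR to be $0$ only with probability $1/e+o(1)$.

\begin{theorem}
\label{thm:coalition}
Let $\mu$ be a distribution on $\zo^n$, let $A=\LS(\mu)+4$, and let $0<\eps<1$.
Then every $f:\zo^n\to\zo$ is $\eps$-controlled under $\mu$ by a set of size at most
$$800A\,\big(\log\log n+\log(2/\eps)\big)\cdot\frac{n}{\log n}.$$
\end{theorem}

Our last theorem assumes only a bound on effects. Suppose that a poll produces,
independently for each player, a noisy signal of his vote. Conditioned on the
signals, the votes have a distribution of the form
$$\mu[h](x)\propto\mu(x)e^{\langle h,x\rangle},\qquad h\in\R^n,$$
where $h_i$ is the log-likelihood ratio of the $i$'th signal.

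\begin{definition}[Bounded effects]
\label{def:effects}
Let $C\geq1$. The distribution $\mu$ has \emph{$C$-bounded effects after every
poll} if for all $h\in\R^n$ and all $g:\zo^n\to\R$, the distribution $\nu=\mu[h]$
satisfies
\begin{equation}
\label{eq:effects}
\sum_i\big(2\Var_\nu[X_i]\cdot\ef_i(g,\nu)\big)^2\leq C\cdot\Var_\nu[g].
\end{equation}
\end{definition}

Let $\xi_i=2X_i-1$. The $i$'th term in (\ref{eq:effects}) equals
$\Cov_\nu(g,\xi_i)^2$, and so (\ref{eq:effects}) holds for all $g$ if and only if
the covariance matrix of $\xi$ under $\nu$ has norm at most $C$. (For one direction
take $g$ linear, and for the other use Cauchy--Schwarz.) Thus
Definition~\ref{def:effects} is the semi-log-concavity condition of Eldan and
Shamir \cite{ES22}. A pairwise independent $\nu$ satisfies (\ref{eq:effects}) with
$C=1$, which is the orthogonality behind the bound on pivotal players in
\cite{GRYY08}.

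\begin{theorem}
\label{thm:effects}
Suppose that $\mu$ has $C$-bounded effects after every poll. Then
$\LS(\mu_\eta)\leq4+\eta^{-8C}$ for all $0<\eta\leq1/4$. Furthermore, for
$0<\eps<1$, every $f:\zo^n\to\zo$ is $\eps$-controlled under $\mu$ by a set of size
$$O\left(\log(2/\eps)\cdot\frac{n}{(\log n)^{1/(10C)}}\right),$$
where the implied constant is absolute.
\end{theorem}

\subsection{Examples}
The Dirichlet form of the Glauber dynamics is
$\sum_i\E\Var[g|X_{[n]\setminus\{i\}}]\leq\D_\mu(g)/4$. So a log-Sobolev inequality
for that dynamics bounds $\LS(\mu)$, and the converse holds when neighboring points
have comparable probabilities. Theorems~\ref{thm:main} and~\ref{thm:coalition}
also cover models in which all pairs of players interact, such as the
Sherrington--Kirkpatrick model at sufficiently high temperature \cite{BB19}.

Next, let $X$ be the indicator vector of a uniformly random basis of a matroid.
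The generating polynomial of the bases is log-concave on the positive orthant
\cite{AOV18}. Computing the Hessian of its logarithm gives
$\Cov(X)\preceq\mathrm{diag}(\E[X_i])$ under every $\mu[h]$. Hence
Theorem~\ref{thm:effects} applies with $C=4$.

Finally, trembles do not help without some assumption on the distribution. The
pairwise independent counterexample of \cite{GRYY08} is supported on points at
mutual distance at least $(n-1)/2$. Extend a balanced function from the support to
the cube by decoding to a nearest point. Then fewer than $(n-1)/4$ players can never
change the outcome, and all influences are exponentially small at any fixed rate
$\eta<1/4$. In particular, it is not enough to assume (\ref{eq:effects}) for
$h=0$.

\subsection{Preliminaries}
We use the following standard facts (see \cite{BGL14}). Entropy has the
variational formula
\begin{equation}
\label{eq:variational}
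\Ent[G]=\inf_{a>0}\E\big[G\log(G/a)-G+a\big],
\end{equation}
in which the integrand is nonnegative, and for any random variable $W$ it has the
chain rule
\begin{equation}
\label{eq:chain}
\Ent[G]=\E\big[\Ent[G|W]\big]+\Ent\big[\E[G|W]\big].
\end{equation}
Subadditivity of entropy gives $\LS(\mu\otimes\nu)\leq\max\{\LS(\mu),\LS(\nu)\}$.
Applying the log-Sobolev inequality to $1+ag$ with $a\to0$ gives
$\Var_\mu[g]\leq\frac12\LS(\mu)\D_\mu(g)$. Also, $\D_\mu(|g|)\leq\D_\mu(g)$.

Since $\log s\leq s-1$, for $u\geq0$ we have
\begin{equation}
\label{eq:elementary}
u^2\log u^2-u^2+1\leq(u+1)^2(u-1)^2.
\end{equation}
Taking $a=\sup M^2$ in (\ref{eq:variational}), we conclude that every bounded
$M\geq0$, on any probability space, satisfies
\begin{equation}
\label{eq:osc}
\Ent[M^2]\leq4(\sup M-\inf M)^2.
\end{equation}
So every distribution on one bit, and therefore every product distribution, has
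log-Sobolev constant at most $4$.

\section{KKL-Type Results with Trembles}
\label{sec:kkl}
We follow the semigroup scheme of \cite{CL12}, but we do not use a random walk
that preserves $\mu$. We use the trembles themselves. They commute exactly with
every $\partial_i$, whatever $\mu$ is. The price is that the distribution changes
with time, and so we must control it along the whole path.

\subsection{Warm-Up: Trembles Preserve the Log-Sobolev Inequality}

\begin{lemma}
\label{lem:preserve}
For every $\mu$ and $\eta$, we have $\LS(\mu_\eta)\leq\LS(\mu)+4$.
\end{lemma}

\begin{proof}
Let $H(x)=\E[g(x\oplus Z)^2]^{1/2}$. By the triangle inequality in $L^2$,
$(\partial_iH(x))^2\leq\E[(\partial_i g(x\oplus Z))^2]$, and so
$\D_\mu(H)\leq\D_{\mu_\eta}(g)$. Given $X$, the bits of $X\oplus Z$ are independent.
Thus (\ref{eq:chain}) gives
$$\Ent_{\mu_\eta}[g^2]\leq4\D_{\mu_\eta}(g)+\Ent_\mu[H^2]
\leq(4+\LS(\mu))\,\D_{\mu_\eta}(g).\qedhere$$
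\end{proof}

In the next two subsections $\mu$ is a distribution on any number of bits, and $A$
is a real number such that
\begin{equation}
\label{eq:A}
A\geq4\qquad\text{and}\qquad\LS(\mu_\eta)\leq A\quad\text{for all }0\leq\eta\leq1/2.
\end{equation}
By Lemma~\ref{lem:preserve} we may take $A=\LS(\mu)+4$. Note that (\ref{eq:A})
remains true, with the same $A$, when independent bits are appended to $\mu$.

\subsection{Hypercontractivity along the Trembles}
Let $L=\sum_i\partial_i$ and $T_t=e^{tL}$. Then $T_tg(x)=\E[g(x\oplus Z)]$, where
$Z$ has rate $(1-e^{-2t})/2$. Let $\nu_t$ be the distribution $\mu$ after trembles
of this rate. Thus $\E_{\nu_t}[g]=\E_\mu[T_tg]$ and
$\frac{d}{dt}\E_{\nu_t}[g]=\E_{\nu_t}[Lg]$. The next lemma adapts the argument of
Gross \cite{G75} to these moving distributions. It requires no comparison between
the probabilities of neighboring points.

\begin{lemma}
\label{lem:hyper}
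Assume (\ref{eq:A}). For $0\leq s\leq t$ and $g\geq0$,
$$\norm{T_sg}_{L^2(\nu_{t-s})}\leq\norm{g}_{L^{p(s)}(\nu_t)},
\qquad\text{where } p(s)=1+e^{-s/A}.$$
\end{lemma}

\begin{proof}
We first claim that for $1\leq q\leq2$ and $a,b>0$,
\begin{equation}
\label{eq:bregman}
b^q-a^q-qa^{q-1}(b-a)\geq(q-1)\big(b^{q/2}-a^{q/2}\big)^2.
\end{equation}
By homogeneity take $a=1$. The difference between the two sides is then
$(2-q)b^q+2(q-1)b^{q/2}-qb$. This is nonnegative by the AM--GM inequality with
weights $(2-q)/q$ and $2(q-1)/q$.

By continuity we may assume that $g>0$. For $0\leq r\leq s$, set
$$q=q(r)=1+e^{-(s-r)/A},\qquad F=T_rg,\qquad
\psi(r)=\log\norm{F}_{L^q(\nu_{t-r})}.$$
Then $q'=(q-1)/A$. With all expectations under $\nu_{t-r}$, differentiation gives
$$q\,\E[F^q]\cdot\psi'(r)=\frac{q'}{q}\Ent[F^q]-\E\big[L(F^q)-qF^{q-1}LF\big].$$
By (\ref{eq:A}), the first term on the right is at most
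$(q-1)\D_{\nu_{t-r}}(F^{q/2})$. By (\ref{eq:bregman}) with $a=F(x)$ and
$b=F(x\oplus e_i)$, the subtracted expectation is at least the same quantity. Hence
$\psi(s)\leq\psi(0)$, which is the lemma.
\end{proof}

\subsection{Proof of Main Result}

\begin{proposition}
\label{prop:variance}
Assume (\ref{eq:A}), and let $0<\eta\leq1/4$. For every real function $g$, with the
norms and the numbers $\ell_i=\ell_i(g)$ taken under $\mu_\eta$,
$$\Var_{\mu_\eta}[g]\leq A\sum_i\norm{\partial_i g}_2^2
\left(\frac{3}{1+\ell_i}+e^{-\eta\ell_i/(2A)}\right).$$
\end{proposition}

\begin{proof}
Choose $t$ with $(1-e^{-2t})/2=\eta$, so that $\nu_t=\mu_\eta$ and $\eta\leq t\leq1$.
The mean of $T_sg$ under $\nu_{t-s}$ does not depend on $s$. Since
$L(F^2)-2FLF=\sum_i(\partial_iF)^2$, the derivative of $\Var_{\nu_{t-s}}[T_sg]$ with
respect to $s$ is $-\D_{\nu_{t-s}}(T_sg)$. Therefore
\begin{align}
\Var_{\nu_t}[g]&=\int_0^t\D_{\nu_{t-s}}(T_sg)\,ds+\Var_\mu[T_tg]\nonumber\\
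&\leq\int_0^t\D_{\nu_{t-s}}(T_sg)\,ds+A\,\D_{\nu_0}(T_tg).\label{eq:decomposition}
\end{align}

Now $|\partial_iT_sg|=|T_s\partial_i g|\leq T_s|\partial_i g|$. By
Lemma~\ref{lem:hyper} and H\"older's inequality,
$$\E_{\nu_{t-s}}[(\partial_iT_sg)^2]\leq\norm{\partial_i g}_{p(s)}^2
\leq\norm{\partial_i g}_1^{2\theta}\norm{\partial_i g}_2^{2-2\theta}
=\norm{\partial_i g}_2^2\,e^{-2\theta\ell_i},$$
where $\theta=2/p(s)-1=\tanh(s/(2A))\geq s/(4A)$. Substitute this in
(\ref{eq:decomposition}). The proposition follows from $t\geq\eta$ and
$$\int_0^te^{-s\ell/(2A)}\,ds\leq\min\Big\{t,\frac{2A}{\ell}\Big\}
\leq\frac{t+2A}{1+\ell}\leq\frac{3A}{1+\ell}.\qedhere$$
\end{proof}

In the following corollary, $n$ need not be the number of bits.

\begin{corollary}
\label{cor:total}
Assume (\ref{eq:A}), and let $8A\log\log n/\log n\leq\eta\leq1/4$. If $f$ is Boolean
and $I_i(f,\mu_\eta)\leq n^{-1/2}$ for all $i$, then
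$$\sum_iI_i(f,\mu_\eta)\geq\frac{\log n}{13A}\cdot\Var_{\mu_\eta}[f].$$
\end{corollary}

\begin{proof}
Here $\ell_i\geq\frac14\log n$. So the two terms in parentheses in
Proposition~\ref{prop:variance} are at most $12/\log n$ and $1/\log n$,
respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If some influence exceeds $n^{-1/2}$ we are done, because $n^{-1/2}\geq\log n/n$.
Otherwise, apply Corollary~\ref{cor:total} and take the largest term of the sum.
\end{proof}

\subsection{The Characterization}

\begin{proof}[Proof of Theorem~\ref{thm:equivalence}]
Let $A=\LS(\mu)+4$. For $0<a\leq1$ and $\ell\geq0$ we have
$e^{-a\ell}\leq1/(a(1+\ell))$. Hence Proposition~\ref{prop:variance} gives
$\Tal(\mu_\eta)\leq3A+2A^2/\eta\leq3A^2/\eta$.

For the second inequality we use the truncation method of \cite{BCLS95}. Write
$\nu=\mu_\eta$ and $B=\Tal(\nu)$. It suffices to consider $g\geq0$ with
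$\E_\nu[g^2]=1$. For $k\geq1$ let
$$g_k=\min\big\{\max\{g-2^k,0\},\,2^k\big\}.$$
Since $\sum_k|\partial_i g_k|\leq|\partial_i g|$ pointwise,
$\sum_k\D_\nu(g_k)\leq\D_\nu(g)$.

The support of $g_k$ has measure at most $4^{-k}$, and so
$\Var_\nu[g_k]\geq\frac34\E_\nu[g_k^2]$. Because of the trembles,
$\nu(x\oplus e_i)\leq\frac{1-\eta}{\eta}\nu(x)$. Hence the support of
$\partial_i g_k$ has measure at most $4^{-k}/\eta$, and Cauchy--Schwarz gives
$$k\log4\leq2\ell_i(g_k)+\log(1/\eta)\leq2\log(1/\eta)\big(1+\ell_i(g_k)\big).$$
Applying Talagrand's inequality to $g_k$, we get
\begin{equation}
\label{eq:level}
(k\log4)\,4^k\,\nu(g>2^{k+1})\leq(k\log4)\E_\nu[g_k^2]
\leq3B\log(1/\eta)\,\D_\nu(g_k).
\end{equation}

Now $\Ent_\nu[g^2]=\E_\nu[g^2\log g^2-g^2+1]$. Where $g\leq4$, the integrand is at
most $25(g-1)^2$ by (\ref{eq:elementary}), and
$$\E_\nu[(g-1)^2]=2(1-\E_\nu[g])\leq2\Var_\nu[g]\leq2B\,\D_\nu(g).$$
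Where $2^{k+1}<g\leq2^{k+2}$, the integrand is at most $48(k\log4)4^k$. Summing
(\ref{eq:level}) over $k$ yields
$$\Ent_\nu[g^2]\leq\big(50+144\log(1/\eta)\big)B\,\D_\nu(g)
\leq200\log(1/\eta)\,B\,\D_\nu(g).$$

The equivalence follows from the two inequalities, since
$\mu_\eta=(\mu_{\eta'})_{\eta'}$ for the $\eta'\in(0,\eta]$ with
$2\eta'(1-\eta')=\eta$.
\end{proof}

\subsection{Rare Trembles -- Negative Result}
We now prove Theorem~\ref{thm:negative}. The distribution has two heavy parts
joined by a light bridge, and $f$ tells the two parts apart. The bridge is light
enough to make the influences small. It is nevertheless not a bottleneck, because
the parts differ only in statistics of high degree, which change quickly when votes
are flipped.

\paragraph{One block.}
Let $w$ be a large integer. A \emph{block} consists of $2^w$ ordered groups, each
with $w$ \emph{tribe bits} and $w$ \emph{data bits}. As in the tribes function of
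\cite{BL89}, a group is \emph{unanimous} if all its tribe bits are $1$. Define a
function $\varphi$ on the block as follows. If no group is unanimous, then
$\varphi=0$. Otherwise $\varphi=(-1)^d$, where $d$ is the sum of the data bits of
the first unanimous group.

\begin{lemma}
\label{lem:block}
Under the uniform distribution $U$ on a block, the following hold.
\begin{enumerate}
\item $\varphi$ is orthogonal to all polynomials of degree less than $w$.
\item $\Pr[\partial_i\varphi\neq0]\leq2^{1-w}$ for every bit $i$.
\item If $Z$ has rate $\eta\leq1/4$, then
$\E[\varphi(x)\varphi(x\oplus Z)]\geq e^{-6\eta w}/16$.
\item $|\E[\varphi G^2]|\leq\sqrt{2/w}\cdot\norm{G}_2\,\D_U(G)^{1/2}$ for every
real function $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Once the tribe bits are fixed, $\varphi$ is either zero or a parity of $w$ bits,
which gives the first item. A bit can matter only if all the other tribe bits of its
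group are $1$, which gives the second.

For the third item, condition on the tribe bits of $x$ and of $x\oplus Z$. The
conditional expectation is $(1-2\eta)^w$ if they have the same first unanimous
group, and $0$ otherwise. The probability of the former is at least
$$\sum_{j=1}^{2^w}2^{-w}(1-\eta)^w(1-2^{1-w})^{j-1}\geq\frac{(1-\eta)^w}{16}.$$
Now use $1-a\geq e^{-2a}$ for $0\leq a\leq1/2$.

For the last item, write $G=G_0+G_1$, where $G_0$ is the part of the Fourier
expansion of degree less than $w/2$. The first item gives $\E[\varphi G_0^2]=0$,
and so
$$|\E[\varphi G^2]|=|\E[\varphi\,G_1(G+G_0)]|\leq2\norm{G_1}_2\norm{G}_2.$$
Finally, $\D_U(G)=4\sum_S|S|\widehat{G}(S)^2\geq2w\norm{G_1}_2^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
Let $m=\lceil w^{\delta/3}\rceil$ and $\gamma=m/w$. There are $m$ blocks
$x^1,\ldots,x^m$, so $n=2mw2^w$. For large $w$ we have $w\log2\leq\log n\leq w-1$.
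For $|\beta|\leq1/2$, let $P_\beta$ be the distribution with density
$\prod_{k}(1+\beta\varphi(x^k))$ relative to the uniform one. Choose $\beta$
uniformly from $[-1/2,1/2]$ with probability $\gamma$, and uniformly from
$\{-1/2,1/2\}$ otherwise. Let $\mu$ be the resulting mixture of the $P_\beta$, and
set
$$f(x)=1\quad\Longleftrightarrow\quad\sum_{k=1}^m\varphi(x^k)>0.$$

By Lemma~\ref{lem:block}(1), any $w-1$ bits are uniformly distributed under each
$P_\beta$. Flipping a bit changes $P_\beta(x)$ by a factor of at most $3$. Both
properties pass to $\mu$.

\medskip\noindent\emph{The log-Sobolev constant.}
The density of one block lies in $[1/2,3/2]$. By (\ref{eq:variational}), its
log-Sobolev constant is at most three times that of $U$, and hence
$\LS(P_\beta)\leq12$. Fix $g\not\equiv0$ and let
$M(\beta)=\E_{P_\beta}[g^2]^{1/2}>0$. By (\ref{eq:chain}) and (\ref{eq:osc}),
\begin{equation}
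\label{eq:bridge}
\Ent_\mu[g^2]\leq12\D_\mu(g)+4(\sup M-\inf M)^2
\leq12\D_\mu(g)+4\int_{-1/2}^{1/2}M'(\beta)^2\,d\beta.
\end{equation}
Let $P_\beta^k$ be $P_\beta$ with block $k$ made uniform, so that
$P_\beta^k\leq2P_\beta$. Let $d_k$ be the contribution of the bits of block $k$ to
$\D_{P_\beta}(g)$. Apply Lemma~\ref{lem:block}(4) inside block $k$, and
Cauchy--Schwarz over the other blocks. This gives
$$2M|M'|=\Big|\sum_k\E_{P_\beta^k}[\varphi(x^k)g^2]\Big|
\leq\sqrt{2/w}\sum_k\sqrt{2M^2}\sqrt{2d_k}
\leq2M\sqrt{\frac{2m}{w}\,\D_{P_\beta}(g)}.$$
Thus $M'(\beta)^2\leq2\gamma\,\D_{P_\beta}(g)$. Since
$\gamma\int\D_{P_\beta}(g)\,d\beta\leq\D_\mu(g)$, inequality (\ref{eq:bridge})
gives $\LS(\mu)\leq20$.

\medskip\noindent\emph{The influences.}
For $\eta$ in the stated range, $\eta\leq(\log m)/(24w)$. Given $\beta$, the blocks
are still independent after the trembles, and each has density
$1+\beta\E_Z[\varphi(x\oplus Z)]\leq3/2$. By Lemma~\ref{lem:block}(3), the mean of
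$\varphi$ on such a block is $\beta s$, where $s\geq m^{-1/4}/16$.

Suppose that $\beta=\pm1/2$, and consider the sum of $\varphi$ over all the blocks,
or over all but a given one. By Hoeffding's inequality, this sum has the sign of
$\beta$ and absolute value greater than $1$, except with probability
$e^{-\Omega(\sqrt m)}\leq\gamma$. It follows that
$|\E_{\mu_\eta}[f]-1/2|\leq2\gamma$, so the variance of $f$ is at least $1/5$ for
large $w$.

A bit $i$ of block $k$ can change $f$ only if it changes $\varphi(x^k)$ and the sum
over the other blocks is $0$ or $1$. Given $\beta$ these two events are independent,
and the first has probability at most $3\cdot2^{-w}$ by
Lemma~\ref{lem:block}(2). The second has overall probability at most $2\gamma$.
Hence, for large $w$,
$$I_i(f,\mu_\eta)\leq6\gamma2^{-w}=\frac{12m^2}{n}\leq\frac{(\log n)^\delta}{n}.
\qedhere$$
\end{proof}

\section{Controlling Coalitions}
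\label{sec:coalitions}

\subsection{Log-Sobolev Distributions}
Under a general distribution, an influential player may be able to push the outcome
in only one direction, and different players may push in opposite directions. So it
is not enough to recruit influential players one at a time. We borrow two ideas
from the independent case. The first is that a random coalition can imitate noise
\cite{FHHHZ19}. The second is to split a random coalition into two opposing teams,
and to move players gradually from one team to the other \cite{F26}. Since $f$ need
not be monotone, we let the teams play a game.

Define operators on Boolean functions by
$$O_i^{\max}g(x)=\max\{g(x),g(x\oplus e_i)\},\quad
O_i^{\min}g(x)=\min\{g(x),g(x\oplus e_i)\},\quad O_i^{*}g=g.$$
For a labeling $\sigma\in\{\min,*,\max\}^n$, let
$f_\sigma=O_1^{\sigma_1}\cdots O_n^{\sigma_n}f$. Write $\sigma^{i+}$ and
$\sigma^{i-}$ for $\sigma$ with the $i$'th label changed to $\max$ and to $\min$.
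The functions $f_{\sigma^{i+}}$ and $f_{\sigma^{i-}}$ do not depend on $x_i$. All the
operators preserve order, and so
\begin{equation}
\label{eq:sandwich}
f_{\sigma^{i-}}\leq f_\sigma\leq f_{\sigma^{i+}}.
\end{equation}
Also, if $f_\sigma(y)=b$, then the set $\{i:\sigma_i\neq*\}$ can force $b$ at $y$.

\begin{proof}[Proof of Theorem~\ref{thm:coalition}]
Let
$$\eta=\frac{160A\big(\log\log n+\log(2/\eps)\big)}{\log n}.$$
We need a coalition of size at most $5\eta n$, so we may assume that $\eta\leq1/4$.
Let $Y=X\oplus Z\sim\mu_\eta$. For $\lambda\in[1/4,3/4]$, take further independent
bits $u_i,v_i$ with $\Pr[u_i=1]=\eta$ and $\Pr[v_i=1]=\lambda$. These probabilities
lie in $[\eta,1-\eta]$. Hence $(Y,u,v)$ has distribution $(\mu\otimes\pi)_\eta$ for
some product distribution $\pi$, and Corollary~\ref{cor:total} applies to it.

Given $K\subseteq[n]$, define a random labeling $\sigma$. The players in $K$ are
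labeled $\max$. Any other player is labeled $*$ if $u_i=0$, $\max$ if $u_i=v_i=1$,
and $\min$ otherwise. Let
$$F_K(Y,u,v)=f_\sigma(Y),\qquad p(K,\lambda)=\E[F_K],\qquad
J_i(K,\lambda)=\E\big[f_{\sigma^{i+}}(Y)-f_{\sigma^{i-}}(Y)\big]\quad(i\notin K).$$
The label of a player $i\notin K$ is independent of $Y$ and of the other labels, and
it is $\min$ with probability at least $\eta/4$. Together with
(\ref{eq:sandwich}), this gives
\begin{equation}
\label{eq:russo}
\frac{\partial p}{\partial\lambda}=\eta\sum_{i\notin K}J_i
\qquad\text{and}\qquad
p(K\cup\{i\},\lambda)\geq p(K,\lambda)+\frac{\eta J_i}{4}.
\end{equation}
By (\ref{eq:sandwich}) again, each of the bits $Y_i,u_i,v_i$ has influence at most
$J_i$ on $F_K$ if $i\notin K$, and has no influence if $i\in K$. So if all the $J_i$
are at most $n^{-1/2}$, then Corollary~\ref{cor:total} yields
\begin{equation}
\label{eq:growth}
\frac{\partial p}{\partial\lambda}\geq\frac{\eta\log n}{39A}\cdot p(1-p).
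\end{equation}

Start with $K=\emptyset$, and increase $\lambda$ continuously from $1/4$ to $3/4$.
Whenever some $i\notin K$ has $J_i\geq n^{-1/2}$, pause and add $i$ to $K$. This is
well defined because each $J_i$ is a polynomial in $\lambda$. By (\ref{eq:russo}),
$p$ never decreases, and at most $4\sqrt n/\eta\leq\eta n$ players are added.
Between additions, (\ref{eq:growth}) holds. If $p$ stayed in $(\eps/2,1-\eps/2)$
throughout, then $\log(p/(1-p))$ would increase by at least
$\eta\log n/(78A)>2\log(2/\eps)$, which is impossible in that interval. So at some
moment there is a value $b$ with $\Pr[F_K\neq b]\leq\eps/2$.

Take $K$ and $\lambda$ at that moment, and let
$$S=K\cup\{i:u_i=1\}\cup\{i:Z_i=1\}.$$
This set is independent of $X$, and it can force $b$ at $X$ whenever $F_K=b$. By
Markov's inequality, $|S\setminus K|\leq4\eta n$ with probability at least $1/2$.
Conditioned on this event, $S$ fails to force $b$ with probability at most $\eps$.
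So some fixed set of size at most $5\eta n$ fails with probability at most $\eps$.
\end{proof}

\subsection{Distributions with Bounded Effects}
To prove Theorem~\ref{thm:effects}, we run a poll in continuous time. This is
Eldan's stochastic localization \cite{E13}. Bounded effects make the result of the
poll a Lipschitz function of a Brownian motion, as in \cite{MS24}. We then return to
the cube through bits that are independent given the poll, in the spirit of
\cite{BB19}.

Let $\xi_i=2X_i-1$, let $B_s$ be a standard Brownian motion in $\R^n$ independent of
$X$, and set $W_s=s\xi+B_s$.

\begin{lemma}
\label{lem:poll}
Suppose that $\mu$ has $C$-bounded effects after every poll. Then for every $t>0$
and every bounded smooth $H:\R^n\to\R$ with bounded gradient,
$$\Ent[H(W_t)^2]\leq2te^{2Ct}\,\E\big[|\nabla H(W_t)|^2\big].$$
\end{lemma}

\begin{proof}
Since $|\xi|$ is constant, the distribution of $X$ given $(W_r)_{r\leq s}$ is
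$\mu[2W_s]$. Let $a(z)$ be the mean of $\xi$ under $\mu[2z]$. By the innovation
theorem \cite{LS01}, $\widetilde{B}_s=W_s-\int_0^sa(W_r)\,dr$ is a standard Brownian
motion. That is,
$$dW_s=a(W_s)\,ds+d\widetilde{B}_s,\qquad W_0=0.$$
The Jacobian of $a$ at $z$ is the covariance matrix of $\xi$ under $\mu[2z]$, so $a$
is $C$-Lipschitz. Hence $W_t$ is the limit in distribution, as $k\to\infty$, of the
last term $V_k$ of the Euler scheme
$$V_0=0,\qquad V_{j+1}=V_j+\tau a(V_j)+\sqrt\tau\,N_j,\qquad\tau=t/k,$$
where the $N_j$ are independent standard Gaussian vectors.

Say that a random vector $V$ has constant $c$ if
$\Ent[H(V)^2]\leq c\,\E[|\nabla H(V)|^2]$ for all $H$ as in the lemma. The vector
$\sqrt\tau N_j$ has constant $2\tau$ \cite{G75}. A smooth $\Lambda$-Lipschitz map
multiplies the constant by at most $\Lambda^2$, and constants add under sums of
independent vectors, by the argument of Lemma~\ref{lem:preserve}. So $V_j$ has
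constant $c_j$, where $c_0=0$ and $c_{j+1}=(1+C\tau)^2c_j+2\tau$. This gives
$c_k\leq2te^{2Ct}$. The inequality passes to the limit, because $H$ and $\nabla H$
are bounded and continuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:effects}]
Let $\Phi$ be the standard normal distribution function, and choose $t$ with
$\Phi(-\sqrt{t/2})=\eta$. Then $\eta\leq e^{-t/4}$, and so $e^{2Ct}\leq\eta^{-8C}$.
Let $N$ be a standard Gaussian vector independent of everything else. Set $Y_i=1$ if
the $i$'th coordinate of $W_t+\sqrt t\,N$ is positive, and $Y_i=0$ otherwise. Then
$Y\sim\mu_\eta$. Given $W_t=z$, the bits $Y_i$ are independent, and $Y_i=1$ with
probability $q_i=\Phi(z_i/\sqrt t)$. Since
$\Phi'(r)=\Cov(N_1,\mathbf{1}_{N_1>-r})$, Cauchy--Schwarz gives
\begin{equation}
\label{eq:fisher}
\Big(\frac{dq_i}{dz_i}\Big)^2\leq\frac{q_i(1-q_i)}{t}.
\end{equation}

To bound $\LS(\mu_\eta)$ it suffices to consider $g>0$. Let
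$H(z)=\E_z[g(Y)^2]^{1/2}$, where $\E_z$ is the expectation given $W_t=z$. The function
$H$ is smooth and bounded. Fix $i$, and let $g_1$ and $g_0$ be $g(Y)$ with $Y_i$ set
to $1$ and to $0$. Then
$$2H\frac{\partial H}{\partial z_i}=\frac{dq_i}{dz_i}\,\E_z[(g_1-g_0)(g_1+g_0)],
\qquad
\E_z[(g_1+g_0)^2]\leq\frac{\E_z[q_ig_1^2+(1-q_i)g_0^2]}{q_i(1-q_i)}
=\frac{H^2}{q_i(1-q_i)}.$$
By Cauchy--Schwarz and (\ref{eq:fisher}),
$(\partial H/\partial z_i)^2\leq\E_z[(\partial_i g(Y))^2]/(4t)$. Now apply
(\ref{eq:chain}) with $W=W_t$, the bound for product distributions, and
Lemma~\ref{lem:poll}:
$$\Ent_{\mu_\eta}[g^2]\leq4\D_{\mu_\eta}(g)+\Ent[H(W_t)^2]
\leq\Big(4+\frac{e^{2Ct}}{2}\Big)\D_{\mu_\eta}(g).$$
This proves that $\LS(\mu_\eta)\leq4+\eta^{-8C}$.

For the coalition, take $\eta=(\log n)^{-1/(10C)}$. If $\eta>1/4$, then the set of
all players is small enough. Otherwise $\LS(\mu_\eta)\leq4+(\log n)^{4/5}$. By
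Theorem~\ref{thm:coalition}, $f$ is $(\eps/2)$-controlled under $\mu_\eta$ by a set
$S_0$ with
$$|S_0|=O\left(\frac{\log\log n+\log(4/\eps)}{(\log n)^{1/5}}\cdot n\right)
=O\big(\log(2/\eps)\,\eta n\big),$$
where we used $C\geq1$. If $S_0$ can force $b$ at $X\oplus Z$, then
$S_0\cup\{i:Z_i=1\}$ can force $b$ at $X$. With probability at least $1/2$ the vector
$Z$ has at most $2\eta n$ ones, and $Z$ is independent of $X$. So for some fixed such
$Z$, the enlarged set $\eps$-controls $f$ under $\mu$.
\end{proof}

\end{document}
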